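# K+1 Greedy Rankings Suffice for Multi-Path Block Verification, and K Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-path speculative decoding, a draft model samples $K$ candidate paths of $L$ tokens. An optimal verifier picks one of them by a randomized rule and runs block verification on it. A greedy verifier always picks the path that is highest in one fixed ranking. We ask how many rankings must be mixed to recover the optimum. Carathéodory's theorem gives a bound exponential in $L$, which cannot be improved if no error is allowed. We show that, up to an error that vanishes with the largest draft path probability, the answer is exactly $K+1$. A uniform mixture of $K+1$ rankings suffices for every target, vocabulary and block length. Mixtures of $K$ rankings, with any weights, can lose a fixed fraction of the block. The proof rests on a sharp result about dependent sums: every law below $\mathrm{Beta}(\frac1{K-1},1)$ in convex order is the law of an average of $K+1$ such beta variables, and $K$ variables are not enough.

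## 1 Introduction

Speculative sampling (Chen et al., 2023; Leviathan et al., 2023) lets a large *target model* emit several tokens per call, by checking tokens proposed by a cheap *draft model*. For one drafted path, **block verification (BV)** (Sun et al., 2024) accepts as many tokens as the target distribution allows.

Thomas, Hidary and Pal (2026) describe the optimum for $K$ i.i.d. paths by a linear program (LP). They show that it is attained by a randomized **path selection rule** followed by BV. Such a rule assigns probabilities to every $K$-tuple of paths, so they turn to **greedy** rules, which need only a ranking of the paths. They do not bound the cost of this restriction.

Greedy rules are the vertices of the polytope of selection outcomes, and the objective is concave. The optimum is therefore a mixture of greedy rules. In this paper, we determine how many it needs. We prove the following.

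- **The Number of Rankings.** A uniform mixture of $K+1$ rankings attains the LP optimum, up to an error that vanishes as the draft becomes diffuse. Mixtures of $K$ rankings do not (Theorem 3.2).
- **A Sharp Averaging Theorem.** We find the exact number of dependent copies of $U^{K-1}$, with $U$ uniform, whose average can have any law that convex order permits (Theorem 4.1). The case $K=2$ is due to Mao, Wang and Wang (2019).
- **The Cost of One Ranking.** The best greedy rule can accept only about a $(1+\ln K)/K$ fraction of the optimal number of draft tokens. However, if no next-token draft probability exceeds $\beta<1$, it loses at most $1+(4+\ln K)/\ln(1/\beta)$ tokens per call, for every $L$ (Section 5).

Like the LP, our rankings may use the full draft and target distributions. The results concern what greedy rules can express, and we do not claim an efficient way to find them.

## 2 Background

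We recall what we need about verification, and then about dependent sums. Throughout, $K\ge2$, $n=K-1$ and $m=K+1$.

### 2.1 Verification

Let $p$ and $q$ be the target and draft distributions on $\mathcal V^L$, for a finite vocabulary $\mathcal V$. We use the same symbols for their marginals on prefixes $a_{1:i}$. A verifier keeps $\tau$ draft tokens and adds one correction token. Its **block efficiency** is $\mathbb E[\tau+1]$.

**Block verification.** When BV is run on a path with law $r$, its block efficiency is
$$\mathrm{BE}(r)=\sum_{i=0}^L P_i(r),\qquad P_i(r)=\mathbb E_{Y\sim p}\min_{0\le j\le i}\frac{r(Y_{1:j})}{p(Y_{1:j})}.\tag{1}$$

**Skewed drafts.** The law of the path selected from $K$ i.i.d. drafts is called the *skewed draft distribution*. By Lemma 4.5 and Theorem 4.6 of Thomas et al. (2026), the possible skewed drafts are the distributions in
$$\mathcal B_K(q)=\{r:\ r(T)\ge q(T)^K\text{ for all }T\subseteq\mathcal V^L\},$$
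and the best block efficiency of any valid $K$-path verifier is
$$\mathrm{OPT}=\max_{r\in\mathcal B_K(q)}\mathrm{BE}(r).$$

**Greedy rules.** Given a ranking, tile $[0,1]$ by intervals $I(a)$ of length $q(a)$, in increasing order of rank. Selecting the highest-ranked draft gives the skewed draft
$$r(a)=\int_{I(a)}Kx^n\,dx.\tag{2}$$
These distributions are the vertices of $\mathcal B_K(q)$, by the greedy polymatroid algorithm.

**Other multi-path methods.** Sun et al. (2023) treat $L=1$ by optimal transport, and Khisti et al. (2025) split that problem into selection and verification. Multi-step verifiers include traversal verification (Weng et al., 2025), UniVer (Weng et al., 2026) and SpecTr-GBV (Lin et al., 2026). To our knowledge, the number of rankings has not been studied in this literature.

### 2.2 Auctions and Dependent Sums

**Reduced-form auctions.** The inequalities defining $\mathcal B_K(q)$ are Border's (1991) conditions for a symmetric auction with $K$ bidders. Cai, Daskalakis and Weinberg (2011) implement every feasible point by a mixture of priority rules. The general bounds on such mixtures grow with the dimension (Carathéodory), or with the inverse square of the error (Maurey's sampling argument).

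**Convex order.** Write $Z\le_{\rm cx}F$ if $\mathbb E\phi(Z)\le\int\phi\,dF$ for every convex $\phi$. Any weighted average of variables with law $F$ satisfies this. For uniform $F$, Mao et al. (2019) prove the converse for averages of three or more variables, and show that it fails for two. Chaudhary and Khandelwal (2026) study the two-variable case further.

**Joint mixability.** We use one theorem from this area.

**Theorem 2.1 (Wang and Wang, 2016).** *Let $F_1,\dots,F_m$ have nonincreasing densities on their supports $[a_i,b_i]$, and means $\mu_i$. If*
$$\sum_i(\mu_i-a_i)\ge\max_i(b_i-a_i),$$
*then there are variables $W_i\sim F_i$ whose sum is constant.*

Their statement also requires $\sum_i(b_i-\mu_i)\ge\max_i(b_i-a_i)$. For nonincreasing densities, this follows from the displayed condition.

## 3 The Number of Rankings

We first define the class of algorithms.

**Definition 3.1.** A **$J$-ranking algorithm** draws one of $J$ rankings with probabilities $\lambda_1,\dots,\lambda_J$, independently of the drafts. It selects the draft that is highest in that ranking. It then runs BV with draft distribution $\sum_j\lambda_jr_j$, where $r_j$ is given by (2). The rankings and weights may depend on $p$ and $q$. We write $\mathrm{OPT}_J$ for the best block efficiency in this class.

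The case $J=1$ is the greedy class of Thomas et al. (2026). Let $q_{\max}=\max_{a\in\mathcal V^L}q(a)$. Define
$$h(\delta)=\int_0^1\min\{1,\delta/x\}\,dx.$$
This function is concave and nondecreasing, and equals $\delta\ln(e/\delta)$ for $0<\delta\le1$.

**Theorem 3.2.** *Fix $K\ge2$.*

*(a) Every $r\in\mathcal B_K(q)$ is within total variation distance $\frac12\sqrt{Kq_{\max}}$ of a uniform mixture of $K+1$ greedy skewed drafts. Moreover, for all $p$, $q$ and $L$,*
$$\mathrm{OPT}_{K+1}\ge\mathrm{OPT}-L\,h\!\left(\tfrac12\sqrt{Kq_{\max}}\right).$$

*(b) There is $\varepsilon_K>0$ such that, for every $L\ge1$, some instances with arbitrarily small $q_{\max}$ have*
$$\mathrm{OPT}=L+1,\qquad \mathrm{OPT}_K\le L+1-\varepsilon_KL.$$

We prove (a) in Appendix E and (b) in Appendix F. At $L=1$, part (a) says that $K+1$ orderings of the vocabulary attain the optimal transport acceptance rate, up to the stated error.

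Some error term is unavoidable, as we also show in Appendix F.

**Lemma 3.3.** *If $q$ has full support, then for almost every $p$ near $q$, we have $\mathrm{OPT}_J<\mathrm{OPT}$ for all $J<|\mathcal V|^L$.*

## 4 A Sharp Averaging Theorem

Let $F$ be the law of $U^n$, for $U$ uniform on $[0,1]$. It has a nonincreasing density and mean $1/K$. A variable $Z$ with values $z_1<\dots<z_d$ satisfies $Z\le_{\rm cx}F$ if and only if
$$\mathbb E[Z;\,Z\le z_i]\ge\tfrac1K\,\mathbb P(Z\le z_i)^K\quad\text{for all }i,\text{ with equality at }i=d.\tag{3}$$
This is the usual comparison of integrated quantile functions. It suffices to check it at the breakpoints, since one side is piecewise linear and the other is convex. Hence, for $X\sim q$ and a distribution $r$ on the support of $q$,
$$r\in\mathcal B_K(q)\iff \frac{r(X)}{Kq(X)}\le_{\rm cx}F.\tag{4}$$
This form of Border's condition appears in Hart and Reny (2015).

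By (2), one ranking makes the ratio in (4) approximately $F$-distributed. Mixing rankings therefore amounts to averaging dependent copies of $F$.

**Theorem 4.1.** *(a) Every $Z\le_{\rm cx}F$ has the law of $\frac1{K+1}\sum_{j=1}^{K+1}W_j$ for some variables $W_j\sim F$.*

*(b) Some two-valued $Z\le_{\rm cx}F$ does not have the law of any convex combination of $K$ variables with law $F$.*

We now outline the proof of (a). Write $F_I$ for the unnormalized restriction of $F$ to an interval $I$, and $\mu(I)$ for its mean. The mean of a finite measure always refers to its normalization. Call $(b-a)/(\mu[a,b]-a)$ the **index** of $[a,b]$.

**Lemma 4.2.** *For $0\le x<y\le1$, the index of $[x^n,y^n]$ is $k(x/y)$, where*
$$k(u)=\frac K{1+\xi(u)},\qquad \xi(u)=\frac{\sum_{i=0}^{n-1}iu^i}{\sum_{i=0}^{n-1}u^i}.$$
*Indices lie in $[2,K]$, exceed $2$ if $K\ge3$, and do not increase on passing to a subinterval.*

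**Definition 4.3.** A finite measure is **$z$-mixable** if its normalization is the common law of $m$ variables whose average is always $z$.

Sums of $z$-mixable measures are $z$-mixable. If $m$ variables with different laws always average to $z$, then the sum of their laws is $z$-mixable, as one sees by permuting them at random. By Theorem 2.1 and Lemma 4.2, each $F_I$ is $\mu(I)$-mixable.

We reduce to two-valued $Z$, where we must split some $F_I$ into two mixable parts. The lower part can be given a nonincreasing density. The upper part then has an upward jump, which puts it outside Theorem 2.1. The next lemma handles the jump. For $k\ge2$, put
$$\kappa=\lceil k\rceil-1,\qquad \gamma(k)=\kappa-\frac{(\kappa+1-k)^2}{k}.$$
The function $\gamma$ is nondecreasing, and $k-1\le\gamma(k)\le\min\{\kappa,\,k-1/k\}$.

**Lemma 4.4 (Upward Jump).** *Let $0<u<v<1$, $c=u^n$, $t=v^n$ and $\Theta>0$. Let $z$ be the mean of $G=F_{[c,1]}+\Theta F_{[t,1]}$. Then $G$ is $z$-mixable if*
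$$\frac{m(1-z)}{1-c}\ge\gamma(k(u)).\tag{5}$$

The jumps produced by our split are small enough for this condition to hold.

**Lemma 4.5 (Jump Size).** *Condition (5) holds whenever $\Theta\le\min\{Ku/v,\ n\,m^{-1/n}\}$.*

Appendices A–C prove the three lemmas, and Appendix D proves Theorem 4.1.

## 5 The Cost of Fewer Rankings

Far below $K$ rankings, even a perfect draft can lose most of the block.

**Lemma 5.1.** *For $1\le J<K$, $L\ge1$ and $\varepsilon>0$, there is an instance with $p=q$ and $q_{\max}\le\varepsilon$ such that $\mathrm{OPT}=L+1$ and*
$$\mathrm{OPT}_J\le1+L\left(\frac JK\Big(1+\ln\frac KJ\Big)+\varepsilon\right).$$

In that instance, all of the draft's randomness is in its first token. If later tokens are also random, one ranking can use them in place of a random choice among rankings. This is a purification argument, in the spirit of Dvoretzky, Wald and Wolfowitz (1951).

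**Theorem 5.2.** *If every next-token draft probability is at most $\beta<1$, then for all $p$ and $L$,*
$$\mathrm{OPT}_1\ge\mathrm{OPT}-1-\frac{4+\ln K}{\ln(1/\beta)}.$$

The proofs are in Appendices F and G. Under the same hypothesis $q_{\max}\le\beta^L$, so the loss with $K+1$ rankings decays exponentially in $L$.

## 6 Conclusion

For diffuse drafts, the optimum of the multi-path LP is approached by rolling a fair die with $K+1$ sides and following one greedy rule per side. No die with $K$ sides suffices in general. Two questions remain open: the best value of $\varepsilon_K$, and when the $K+1$ rankings can be computed cheaply.

## A Proof of the Index Formula

We prove Lemma 4.2. Rescaling $F_{[0,b]}$ by $1/b$ gives a multiple of $F$, so it suffices to treat $[u^n,1]$. We have
$$K\big(\mu[u^n,1]-u^n\big)=\sum_{i=0}^n(u^i-u^n)=(1-u)\sum_{i=0}^{n-1}(i+1)u^i.$$
Dividing by $1-u^n=(1-u)\sum_{i<n}u^i$ gives the formula.

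The quantity $u\xi'(u)$ is the variance of the law on $\{0,\dots,n-1\}$ proportional to $u^i$. So $\xi$ increases from $0$ to $(n-1)/2$ on $[0,1]$, strictly if $n\ge2$. Finally, passing to a subinterval can only increase $x/y$. ∎

## B Proof of the Upward Jump Lemma

We prove Lemma 4.4 by duality. Suppose that $G$ is not $z$-mixable. The $z$-mixable probability measures on $[c,1]$ form a nonempty, convex, weakly compact set. So there is a continuous $\phi$ with
$$\int\phi\,dG<0,\qquad\int\phi\,dH\ge0\quad\text{for all }z\text{-mixable }H\text{ on }[c,1].\tag{6}$$
Adding a multiple of $x-z$ to $\phi(x)$ preserves (6).

**Step 1: two families of intervals.** For $y\in[c,1]$, let
$$\Phi(y)=\int_y^1\phi\,dF,\qquad\Psi(y)=\int_y^1(x-z)\,dF.$$
Let $d\in(c,t)$ satisfy $\mu[d,1]=z$. Then $\Psi<0$ on $[c,d)$ and $\Psi>0$ on $(d,1)$.

Consider the convex hull of the curve $(\Psi,\Phi)$. It meets the negative vertical axis, because $\Psi(c)+\Theta\Psi(t)=0$ and $\Phi(c)+\Theta\Phi(t)<0$. Let $(0,-\delta)$ be its lowest point on that axis. Since $\Psi$ takes both signs, a nonvertical line supports the hull from below at this point. Add a multiple of $x-z$ to $\phi$ to make that line horizontal.

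Now $\min\Phi=-\delta<0$, and $(0,-\delta)$ is a convex combination of points of the curve at which $\Phi$ is minimal. Neither $1$ nor $d$ is a minimizer, since $\Phi(1)=0$ and $F_{[d,1]}$ is $z$-mixable. So there are minimizers on both sides of $d$. Let $x_0<d$ be one, and let $y\in(d,1)$ be the largest. Then
$$\int_{x_0}^x\phi\,dF\le0\quad(x>x_0),\qquad\int_y^x\phi\,dF<0\quad(x>y).\tag{7}$$
If $y<z$, some interval $[y,x]$ has mean $z$, which contradicts (6). Hence $y\ge z$.

**Step 2: a forbidden inequality.** Change coordinates affinely so that $[x_0,1]$ becomes $[0,1]$, keeping the names $y$ and $z$. Let $k$ be the index of this interval, and put $\ell=m(1-z)$. Since $x_0\ge c$, condition (5) and Lemma 4.2 give $\ell\ge\gamma(k)$. Since $x_0<d$, we have $z>1/k$, so $mz>1$.

We claim that there is no $j\in\{1,\dots,m\}$ for which $\rho=mz-jy$ is positive and
$$j\min\{\rho,1-y\}+(m-j)\min\{\rho,1\}\ge k\rho.\tag{8}$$
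Given such a $j$, take $j$ copies of $[y,\,y+\min\{\rho,1-y\}]$ and $m-j$ copies of $[0,\min\{\rho,1\}]$. Condition $F$ on each interval. All indices are at most $k$, so by (8) the means exceed the left endpoints by at least $\rho$ in total.

Shrink the intervals continuously toward their left endpoints until this total equals $\rho$. All lengths are at most $\rho$, so Theorem 2.1 couples the $m$ laws with constant sum $jy+\rho=mz$. The sum of these laws is $z$-mixable. By (7), $\phi$ has negative integral against it, contradicting (6).

**Step 3: choosing $j$.** Write $mz=jy+\rho$ with $j$ an integer and $0<\rho\le y$. Since $y<1<mz\le my$, we have $1\le j\le m-1$. Put $i=m-j$.

Inequality (8) would hold if $1-y\ge\rho$ or $i\ge k$. Hence $1-y<\rho$ and $i\le\kappa$. Using $j(1-y)=\ell-i+\rho$, the failure of (8) reads
$$\ell<i(1-\rho)+(k-1)\rho.$$
Since $\ell\ge k-1$, this forces $i>k-1$. So $i=\kappa$ and $\Delta:=\kappa+1-k>0$. We obtain
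$$\kappa-\Delta^2/k\le\ell<\kappa-\Delta\rho,$$
and therefore $k\rho<\Delta$.

Now use $j-1=m-\kappa-1\ge1$ in place of $j$. The new remainder is $\rho+y>1$. The left side of (8) is then at least
$$\kappa+1=k+\Delta>k(1+\rho)>k(\rho+y).$$
So (8) holds for $j-1$, contradicting Step 2. ∎

## C Proof of the Jump Size Lemma

We prove Lemma 4.5. Write $k=k(u)$, $\xi=\xi(u)$, $S=\sum_{i<n}u^i$ and $\ell=m(1-z)/(1-c)$. Suppose that $\ell<\gamma(k)$. Then $\ell<n$, so $z>2/m$.

Let $W$ have law $F$ conditioned on $[c,1]$ and mapped affinely onto $[0,1]$. Its mean is $1/k$, and the same map sends $z$ to $z'=1-\ell/m$. Each bound on $\Theta$ gives a bound on $z'-1/k$.

**First bound.** A uniform variable on $[0,y]$, with $y\le1$, has expected excess over $z'$ equal to
$$\frac{(y-z')_+^2}{2y}\le\frac y2(1-z')^2.$$
The law of $W$ is a mixture of such uniforms. Since $G$ has mean $z$,
$$z'-1/k\le\Theta\,\mathbb E(W-z')_+\le\Theta(1-z')^2/k.\tag{9}$$

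**Second bound.** Define $w\in(0,1)$ by $Kz=1+nw^K$. Then $w^K>1/m$. Using the mean of $G$, then $\Theta\le Ku/v$, then the AM–GM inequality,
$$(1-u)\big(z-\mu[c,1]\big)=\Theta\int_v^1(x^n-z)\,dx\le u\Big(Kz-v^n-\frac{nw^K}v\Big)\le u\big(1+nw^K-Kw^n\big).$$
With $R(w)=\sum_{i=0}^nw^i$, the last bracket is $(1-w)^2R'(w)$, while $1-z=\frac nK(1-w)R(w)$.

The polynomial $R^2-R'$ has nonnegative coefficients and no terms of degree below $n$. Since $R'$ has degree $n-1$, the ratio $R'/R^2$ is decreasing. Evaluating at $w^K=1/m$ shows that the bracket is at most $C(1-z)^2$, where
$$C=\frac{mK\,(2-m^{1/K})}{n^2}.$$
Since $(1-c)/(1-u)=S$, rescaling gives
$$z'-1/k\le CuS(1-z')^2.\tag{10}$$

**Combining the bounds.** Put $A=\min\{n\,m^{-1/n},\ CkuS\}$. Then (9) and (10) give
$$m(k-1)-k\ell\le A\ell^2/m.\tag{11}$$
We also have $\ell<\gamma(k)\le\kappa\le n$ and the identity
$$m(k-1)-k\gamma(k)=(\kappa-1)(K-\kappa)+(k-\kappa)(n-\kappa)+(k-\kappa)^2.$$
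Hence
$$A>B(\kappa):=\frac{m(\kappa-1)(K-\kappa)}{\kappa^2}.\tag{12}$$
For $K\ge3$, Lemma 4.2 gives $2\le\kappa\le n$. So the following four cases are exhaustive.

**Case 1: $K=2$.** Here $k=2$, $\ell<1$ and $A\le1/3$. The left side of (11) exceeds $1$ and the right side is below $1/9$, a contradiction.

**Case 2: $2\le\kappa\le m/2$.** The function $B$ decreases on $[2,K]$, so $B(\kappa)\ge B(m/2)=n^2/m$. Then (12) gives $(1+2/n)^n>n+2$. This is false for $n=2,3,4,5$ by evaluation, and for $n\ge6$ because $e^2<8$.

**Case 3: $K=4$ and $\kappa=3$.** Here $C<9/8$. Since $\xi<1/3<\xi(0.3)$, we have $u<0.3$. We also have $u>0.1$, since otherwise $CkuS<1/2<B(3)$.

Insert $\ell<k-1/k$ into (11), and use $4-k=k\xi$ and $1+\xi=4/k$. This gives
$$\frac{\xi(1+\xi)}{uS}<\frac{4C}5\cdot\frac{(k-1)(k+1)^2}{k^3}\le\frac45\cdot\frac98\cdot\frac{32}{27}=\frac{16}{15}.$$
The left side equals $(1+2u)(1+2u+3u^2)/(1+u+u^2)^3$. Clearing denominators,
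$$-1+12u+9u^2-22u^3-96u^4-48u^5-16u^6<0.$$
On $[0.1,0.3]$, this polynomial is at least $-1+12u-112u^4$. That function is concave and positive at both endpoints, a contradiction.

**Case 4: $K\ge5$ and $K/2+1\le\kappa\le n$.** Since $k>\kappa$, we have $\xi<(K-\kappa)/\kappa$. Summing the series gives $\xi=\frac u{1-u}-\frac{nu^n}{1-u^n}$, and hence
$$uS=\xi+u^n(n-\xi),\qquad \xi-u-u^2=\frac{u^3}{1-u}\Big(1-\frac{nu^{n-3}}S\Big).\tag{13}$$
Let $u_4=1/4$, $u_5=2/5$, and $u_n=1/2$ for $n\ge6$. On $[0,u_n]$ we have
$$nu^{n-3}\le1,\qquad 5nu^{n-2}\le(1+u)^2;$$
by monotonicity, it suffices to check these at $u_n$. So on this interval $\xi\ge u+u^2$ and $nu^n\le\xi^2/5$.

Our $u$ lies in this interval, because $\xi$ is increasing and:

- for $n=4$, we have $\xi<1/4<\xi(1/4)$;
- for $n=5$, we have $\xi<1/2<\xi(2/5)$;
- for $n\ge6$, we have $\xi<\frac{n-1}{n+3}\le1-\frac n{2^n-1}=\xi(1/2)$.

By (13) and $k\xi=K-k$,
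$$kuS\le k\xi\,(1+\xi/5)<(K-\kappa)\frac{K+4\kappa}{5\kappa}.$$
So (12) gives
$$C\,\frac{\kappa(K+4\kappa)}{5(\kappa-1)}>m.$$
The left side increases with $\kappa$ in our range, because $4(\kappa-1)^2\ge K+4$. The inequality therefore holds at $\kappa=n$, where it becomes
$$K(m^{1/K}-1)<2+\frac{n-1}{5n+1}.$$
For $K=5$, this says $6<(10/7)^5$, which is false. For $K\ge6$, it implies $K+1<(1+2.2/K)^K$. But that quantity is below $7$ for $K\le8$, and below $e^{2.2}<10$ for all $K$. ∎

## D Proof of the Averaging Theorem

### D.1 Part (a)

**Reduction to two values.** This step uses the bi-pooling structure of extreme points (Kleiner et al., 2021; Arieli et al., 2023). Mao et al. (2019) also build on the two-valued case. We include the short argument.

The laws of averages of $m$ variables with law $F$ form a convex, weakly closed set. Replacing $Z$ by conditional expectations on finer and finer finite partitions, we may assume that it takes finitely many values. We may then assume that its law is extreme among the laws on those values that satisfy $Z\le_{\rm cx}F$.

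List the values of positive probability. Suppose (3) is strict at both $i$ and $i+1$. Then we can perturb the probabilities of $z_i,z_{i+1},z_{i+2}$ in both directions, preserving their total mass and first moment. This contradicts extremality.

So the equalities in (3) cut $[0,1]$ into intervals $I$, where each $F_I$ has the mass and mean of one or two consecutive values of $Z$. It suffices to write each $F_I$ as a sum of $z_i$-mixable measures of masses $\mathbb P(Z=z_i)$. Given $Z=z_i$, we then draw the corresponding $m$ variables. An interval with one value is already mixable.

**Splitting an interval with two values.** By scaling, take $I=[a,1]$. Let the values be $z_1<z_2$, and let $z_1$ have mass $F[a,c_0]$. Since (3) is strict between these values,
$$\mu[a,c_0]<z_1<\mu[a,1].$$
Set $t=\min\{1,\ a+m(z_1-a)\}$. Indices are at most $K<m$, so $\mu[a,t]>z_1$. In particular, $t>c_0$.

For $c\in[a,c_0]$, choose $\theta\in[0,1)$ so that
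$$G_1=F_{[a,c]}+\theta F_{[c,t]}$$
has mass $F[a,c_0]$. As $c$ runs from $a$ to $c_0$, the mean of $G_1$ moves continuously from $\mu[a,t]$ to $\mu[a,c_0]$. Fix $c\in(a,c_0)$ at which it equals $z_1$. The density of $G_1$ is nonincreasing and $m(z_1-a)\ge t-a$. So $G_1$ is $z_1$-mixable by Theorem 2.1.

With $\Theta=\theta/(1-\theta)$, the remainder is
$$G_2=(1-\theta)\big(F_{[c,1]}+\Theta F_{[t,1]}\big),$$
and it has mean $z_2$. If $t=1$, it is a multiple of $F_{[c,1]}$, and we are done.

Otherwise, write $a=u_0^n$, $c=u^n$ and $t=v^n$, and set
$$\zeta=\frac{u-u_0}{v-u_0}\le\frac uv,\qquad\eta=\frac{c-a}{t-a}\ge\zeta^n.$$
The last inequality follows by expanding $(u_0+\zeta(v-u_0))^n$. The measure $G_1$ is proportional to $F_{[a,c]}+\Theta F_{[a,t]}$ and has mean $z_1=a+(t-a)/m$. Therefore
$$\Theta=\zeta\,\frac{z_1-\mu[a,c]}{\mu[a,t]-z_1}\le\zeta\,\frac{1/m-\eta/K}{1/K-1/m}\le\zeta(K-m\zeta^n).$$
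The right side is at most $Ku/v$. Its maximum over $\zeta$ is $n\,m^{-1/n}$, attained at $\zeta^n=1/m$. By Lemmas 4.5 and 4.4, $G_2$ is $z_2$-mixable. ∎

### D.2 Part (b)

Fix a rational $\alpha<1$ with $c=\alpha^n>K^2/(K^2+1)$. Let $Z=z_1=(c+\eta)/K$ with probability $\alpha$. Otherwise let $Z=z_2$, chosen so that $\mathbb EZ=1/K$. For small $\eta>0$, we have $z_1<c<z_2$, and (3) gives $Z\le_{\rm cx}F$.

Suppose that $Z=\sum_{j=1}^K\lambda_jW_j$, with $W_j\sim F$ and $\lambda$ a probability vector. Let $H=\{Z=z_1\}$. Since $\mathbb P(H)=F[0,c]$, each $W_j$ has essential supremum at least $c$ on $H$. Hence $\lambda_j\le z_1/c$ for every $j$. The weights sum to one, so also $\lambda_j\ge(1-n\eta/c)/K$.

On $H$ we have $\lambda_jW_j\le z_1$. Off $H$ we have $\lambda_j(1-W_j)\le1-z_2<1-c$. Thus
$$W_j\le c+K\eta+O(\eta^2)\ \text{ on }H,\qquad W_j\ge c-n(1-c)-O(\eta)\ \text{ off }H,$$
with constants depending only on $K$ and $c$.

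The events $H\cap\{W_j>c\}$ and $H^c\cap\{W_j\le c\}$ have equal probability. The density of $F$ at $c$ is $\alpha/(nc)$, so this probability is at most $\alpha K\eta/(nc)+O(\eta^2)$. It follows that
$$\mathbb E[W_j;H]-\mathbb E[W_j;\,W_j\le c]\le\frac{\alpha K(1-c)}c\,\eta+O(\eta^2).$$
The $\lambda$-average of the left side is $\alpha z_1-\alpha c/K=\alpha\eta/K$. For small $\eta$, this contradicts $c>K^2(1-c)$. ∎

## E Proof of the Upper Bound

We prove Theorem 3.2(a) by rounding the coupling of Theorem 4.1 to rankings.

**Rounding.** Fix $r\in\mathcal B_K(q)$, and ignore paths with $q(a)=0$. By (4) and Theorem 4.1, there are $X\sim q$ and $W_1,\dots,W_m\sim F$ with
$$\frac1m\sum_jW_j=\frac{r(X)}{Kq(X)}.$$
Independently for each path $a$, draw scores $(W_1(a),\dots,W_m(a))$ from the conditional law given $X=a$. Almost surely,
$$r(a)=\frac1m\sum_jKq(a)W_j(a).\tag{14}$$
Let the $j$-th ranking order the paths by $W_j(a)$, breaking ties arbitrarily. Let $r_j$ be its skewed draft.

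Put $\hat F_j(w)=\sum_aq(a)\mathbf 1\{W_j(a)\le w\}$, and write $F(w)=F[0,w]$. The quantile function of $\hat F_j$ equals $W_j(a)$ on the interval $I(a)$ in (2). Therefore
$$\sum_a\big|r_j(a)-Kq(a)W_j(a)\big|\le K\int_0^1\big|x^n-\hat F_j^{-1}(x)\big|\,dx=K\int_0^1\big|\hat F_j(w)-F(w)\big|\,dw.$$
The variable $\hat F_j(w)$ has mean $F(w)$. Its variance is at most
$$\sum_aq(a)^2\,\mathbb P(W_j(a)>w)\le q_{\max}(1-F(w)).$$
Since $\int_0^1(1-F(w))\,dw=1/K$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_a\big|r_j(a)-Kq(a)W_j(a)\big|\le\sqrt{Kq_{\max}}.\tag{15}$$
By (14) and (15), some choice of scores puts $\frac1m\sum_jr_j$ within total variation distance $\frac12\sqrt{Kq_{\max}}$ of $r$.

**Stability of BV.** Suppose that the marginals of $r$ and $r'$ on $\mathcal V^i$ are at total variation distance $\delta$. Let $\sigma=(r-r')_+$ on $\mathcal V^i$, a measure of mass $\delta$. By (1),
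$$P_i(r)-P_i(r')\le\mathbb E_{Y\sim p}\min\Big\{1,\ \max_{j\le i}\frac{\sigma(Y_{1:j})}{p(Y_{1:j})}\Big\}.$$
The minimal prefixes with $\sigma/p>x$ form an antichain, so their total $p$-mass is at most $\delta/x$. This is Ville's inequality. Integrating over $x\in(0,1)$ gives
$$P_i(r)-P_i(r')\le h(\delta).\tag{16}$$
Take $r$ optimal and sum over $i=1,\dots,L$. ∎

## F Proofs of the Lower Bounds

**Proof of Theorem 3.2(b).** Take $Z$ from Appendix D.2, and a vocabulary of size $M$ with $\alpha M$ an integer. The first draft token is uniform. The target gives probability $Kz_1/M$ to each of $\alpha M$ first tokens, and $Kz_2/M$ to each of the others. After that, both models repeat one fixed token.

Then $q_{\max}=1/M$. By (4), $p\in\mathcal B_K(q)$, so $\mathrm{OPT}=L+1$. By (1), every skewed draft satisfies
$$\mathrm{BE}(r)=L+1-L\cdot\mathrm{TV}(p,r).\tag{17}$$

Let $d_M$ be the least distance from $p$ to a mixture $\sum_{j\le K}\lambda_jr_j$ of greedy skewed drafts. It does not depend on $L$. Suppose that $d_M\to0$ along a subsequence, and take mixtures attaining $d_M$.

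For $X\sim q$, put $Z=p(X)/(Kq(X))$ and $W_j=r_j(X)/(Kq(X))\in[0,1]$. By (2), the law of each $W_j$ tends to $F$. Also,
$$\mathbb E\Big|Z-\sum_j\lambda_jW_j\Big|=\frac{2d_M}K\to0.$$
A subsequential limit of the weights and of the joint laws contradicts Appendix D.2. So $\varepsilon_K=\frac12\liminf_M d_M$ is positive, and the claim holds for all large admissible $M$. ∎

**Proof of Lemma 3.3.** We have $q(T)>q(T)^K$ for every nonempty proper subset $T$. So every $p$ near $q$ lies in $\mathcal B_K(q)$ and has $\mathrm{OPT}=L+1$. By (1), only $r=p$ attains this value.

Mixtures of fewer than $|\mathcal V|^L$ rankings lie in finitely many affine spaces of dimension at most $|\mathcal V|^L-2$. These have measure zero in the simplex. ∎

**Proof of Lemma 5.1.** Use the draft from the proof of Theorem 3.2(b), with $p=q$. Put $x=\ln(K/J)/K$. Given $J$ rankings, let $T$ contain the top $\lceil xM\rceil$ paths of positive probability from each.

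Then $p(T)\le J(x+1/M)$, and any mixture $r$ of these rankings has $r(T^c)\le e^{-Kx}=J/K$. Hence
$$1-\mathrm{TV}(p,r)\le p(T)+r(T^c)\le\frac JK\Big(1+\ln\frac KJ\Big)+\frac JM.$$
Take $M\ge J/\varepsilon$ and apply (17). ∎

## G Proof of the Single-Ranking Bound

We prove Theorem 5.2. Take an optimal $r$ and the coupling of Appendix E, with the $m$ coordinates permuted uniformly at random. Keep only the first score $W(a)$ and its ranking $r_1$. Then $\mathbb E[Kq(a)W(a)]=r(a)$.

Fix a prefix $b\in\mathcal V^i$, and let $a$ range over its extensions in $\mathcal V^L$. The scores are independent and lie in $[0,1]$, and $q(a)\le\beta^{L-i}q(b)$. Therefore
$$\operatorname{Var}\Big(\sum_aKq(a)W(a)\Big)\le K\sum_aq(a)r(a)\le K\beta^{L-i}q(b)r(b).$$
Take square roots and sum over $b$, using $\sum_b\sqrt{q(b)r(b)}\le1$. Combine this with (15) and $q_{\max}\le\beta^{L-i}$. The marginals of $r_1$ and $r$ on $\mathcal V^i$ then have expected total variation distance at most $\sqrt{K\beta^{L-i}}$.

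By (16) and Jensen's inequality,
$$\mathbb E\big[\mathrm{OPT}-\mathrm{BE}(r_1)\big]\le\sum_{d\ge0}h\big(\sqrt{K\beta^d}\big)\le1+\int_0^\infty h\big(\sqrt{K\beta^x}\big)\,dx=1+\frac{\ln K+4}{\ln(1/\beta)}.$$
The last equality uses $h=1$ on $[1,\infty)$ and $\int_0^1h(\delta)\,d\delta/\delta=2$. Some choice of scores does at least as well as this average. ∎
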